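\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\M}{\mathfrak{M}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kh}{\widehat{\mathcal{K}}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sfive}{\texttt{S5}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{\texorpdfstring{Higher-Order Knowledge vs.\ Factual Debate\\
\sf\large What Honest Arguments with Private Side Facts Reveal}
{Higher-Order Knowledge vs. Factual Debate}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Higher-Order Knowledge vs.\ Factual Debate}
\institute{}
\maketitle

\begin{abstract}
This paper determines how much of agents' knowledge is fixed by the debates
they are able to hold. Finitely many \Sfive\ agents, at least two, speak
honestly and in public. They talk only about facts, which may include
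independent side facts such as private dice. We prove that repertoires of
speech acts fall into exactly four classes, and we identify the epistemic
formulae that each class reveals. Assertions and admissions of ignorance
together reveal knowledge of every finite order. Assertions alone reveal
exactly a fragment of iterated knowledge of others' ignorance. They never
establish that, before the debate, one agent knew that another knew a
contingent fact. We show that it is decidable whether a given epistemic formula
can be observed through assertions. Finally, side facts are indispensable: for
a fixed set of agents, separating the states of knowledge in models with $N$
worlds takes $\Theta(\log N)$ side bits in the worst case, and the lower bound
holds for every repertoire.
\end{abstract}

\section{Introduction}\label{sec.int}

A physicist has no direct access to the state of a system. She couples the
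system to an instrument and reads the instrument, and her theory has to say
which states can be told apart in this way. Epistemic logic is in a similar
position. A Kripke model specifies what agents know, what they know about each
other's knowledge, and so on \cite{DEL}. All that an audience hears, however,
is a sequence of arguments \cite{Dung}, and these usually concern plain facts.
How much of the model can such arguments reveal?

Several logics describe agents' knowledge \emph{about} arguments
\cite{Schwarzentruber,Proietti}. Wang and Fujieda \cite{WF} put forward a
stronger thesis: what agents say and do is our only evidence of what they know,
and static knowledge should be dual to dynamic argumentation. They generate an
argument model from an epistemic model and conversely. Their duality theorem
shows, under nontriviality and normalization assumptions, that the round trip
preserves the formulae whose modalities apply only to literals. To reach higher
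orders, they suggest letting arguments attack each other on epistemic issues.
Indeed their generated argument model depends only on the worlds, the valuation
and each agent's current information, so no decoding of it can recover even
second-order knowledge (see Section~\ref{sec.exa}).

In this paper we keep arguments factual and let them be \emph{uttered}. As in
\cite{WF}, an agent may assert whatever she knows. Her assertion is then a
public announcement that she knows it \cite{Plaza,GAL}, and this changes what
the others may assert. Our instrument is a finite stock of side facts that are
independent of the model under study. We allow any speech act whose honesty
depends only on which answers to a factual question the speaker considers
possible. Two situations are compared by asking which debates can honestly be
held in them. The results are as follows.
\begin{enumerate}
\item Repertoires of speech acts fall into four classes, each of which reveals
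exactly an explicit fragment of epistemic logic (Theorems~\ref{the.dua}
and~\ref{the.def}). With ``I know that'' and ``I do not know that'', debates
determine every formula $\K_i\phi$. In this sense the thesis of \cite{WF} holds
with no restriction on $\phi$.
\item With assertions alone, debates reach arbitrarily high orders but have a
blind spot. They can establish $\K_a\neg\K_bp$, yet all of them together never
establish $\K_a\K_bp$ (Theorem~\ref{the.bli}).
\item For any finite number of agents, an algorithm decides whether the truth
value of a given formula is determined by debates of assertions. If it is, the
algorithm produces suitable debates (Theorem~\ref{the.dec}).
\item For a fixed set of agents, logarithmically many side bits suffice when
both speech acts are allowed, and no repertoire can manage with asymptotically
fewer (Theorem~\ref{the.bit}).
\end{enumerate}

Comparing systems through the tests they pass is an idea from process theory
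\cite{DeNicola,Abramsky}. In game theory, belief hierarchies are similarly
separated by play in suitably designed games \cite{DFM}. Our tests have no
payoffs and cannot inspect a counterfactual world: every move must be honest at
the actual one. Dialogues of first-order opinions go back to Geanakoplos and
Polemarchakis \cite{GP82}, who also show that any finite Bayesian dialogue is
explained by some model \cite{GP23}. We ask instead which models admit the same
dialogues. Our fragments lie inside the agent-alternating language studied by
Ding, Holliday and Zhang \cite{DHZ}. The simulations that we use for assertions
combine their alternation of agents with the direction-reversing clause for
negative modalities of de Groot, Marcos and Stefanes \cite{GMS}; see also
\cite{KdR}. In those works the language is given in advance, whereas here it is
derived from the debates.

Section~\ref{sec.pre} defines debates and the four fragments.
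Section~\ref{sec.k2d} translates debates into formulae, and
Section~\ref{sec.d2k} translates formulae into debates. Section~\ref{sec.exa}
works through an example. Section~\ref{sec.dua} proves the duality theorem and
its consequences. Sections~\ref{sec.dec} and~\ref{sec.bit} treat decidability
and the number of side bits. Section~\ref{sec.con} concludes.

\section{Preliminaries}\label{sec.pre}

Throughout, $P$ is a nonempty set of propositions and $I$ is a finite set of at
least two agents. Epistemic formulae are given by
\[\phi::=p\mid\neg\phi\mid(\phi\land\phi)\mid\K_i\phi\qquad(p\in P,\ i\in I),\]
and $\Kh_i$ abbreviates $\neg\K_i\neg$. A formula is \emph{factual} if it has no
modality. A \emph{positive combination} is built with
$\land,\lor,\top,\bot$.

An epistemic Kripke model $\M=(S,E,F)$ has a nonempty set $S$ of worlds, an
equivalence relation $E(i)$ for each agent, and a valuation $F$. The
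$E(i)$-class of $s$ is its \emph{$i$-cell} $[s]_i$, and $\val(s)$ is the set of
propositions true at $s$. As usual, $\K_i\phi$ holds at $s$ iff $\phi$ holds
throughout $[s]_i$. We use the standard facts that multi-agent \Sfive\ is
compact, decidable and invariant under bisimulation, as well as its canonical
model \cite{BRV,DEL}.

\begin{definition}[Side Model]
A side model $\D$ is a finite epistemic Kripke model over propositions outside
$P$. The worlds of the product $\M\otimes\D$ are all pairs $(w,d)$. The
$i$-cell of $(w,d)$ is $[w]_i\times[d]_i$, and its valuation is
$\val(w)\cup\val(d)$.

The side model \emph{consists of dice} if its worlds form a product
$\prod_{i\in I}D_i$, agent $i$ observes exactly the coordinate $d_i$, and
distinct worlds have distinct valuations. The elements of $D_i$ are the
\emph{faces} of $i$'s die.
\end{definition}

A \emph{question} is a tuple $(\beta_1,\dots,\beta_k)$ of mutually exclusive and
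jointly exhaustive factual formulae, which may contain side propositions. Every
partition of the outcomes of a set of dice is induced by a question.

\begin{definition}[Speech Act]
A speech act is a pair $(k,\Phi)$, where $k\geq1$ and $\Phi$ is a family of
nonempty subsets of $\{1,\dots,k\}$. A \emph{move} consists of a speaker $i$, a
speech act $(k,\Phi)$ and a question $(\beta_1,\dots,\beta_k)$. It is
\emph{available} at a world iff
\[\{\ell\mid\Kh_i\beta_\ell\text{ holds at that world}\}\in\Phi.\]
A \emph{repertoire} $\Sigma$ is a set of speech acts.
\end{definition}

Two acts on the question $(\beta,\neg\beta)$ are basic. To \emph{assert}
$\beta$ is to use $\Phi=\{\{1\}\}$. This move is available iff $\K_i\beta$
holds, which is the availability condition of \cite{WF} for the argument that
$\beta$ defines. To \emph{doubt} $\beta$ is to use $\Phi=\{\{2\},\{1,2\}\}$.
This move is available iff $\neg\K_i\beta$ holds.

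\begin{definition}[Debate]\label{def.deb}
A $\Sigma$-debate consists of a side model $\D$, a world $d^0$ of $\D$, and a
finite sequence of moves $\mu_1,\dots,\mu_r$ with speech acts in $\Sigma$. Given
$\M$, let $X_0$ be the set of all worlds of $\M\otimes\D$. Let $X_n$ be the set
of worlds at which $\mu_n$ is available in the submodel on $X_{n-1}$. The debate
is \emph{honest} at $(\M,s)$ iff $(s,d^0)\in X_r$.

We write $(\M,s)\sqsubseteq_\Sigma(\M',t)$ if every $\Sigma$-debate honest at
$(\M,s)$ is honest at $(\M',t)$. We write $\equiv_\Sigma$ when this holds in both
directions.
\end{definition}

We omit the models when they are clear. Whenever we say that debates reveal a
formula, we refer to its truth value in the original model, before anyone has
spoken.

\begin{definition}[Sign]
The sign $\eps(\Sigma)\subseteq\{+,-\}$ is defined as follows, where $(k,\Phi)$
ranges over $\Sigma$ and $\emptyset\neq A\subset B\subseteq\{1,\dots,k\}$:
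\begin{itemize}
\item $+\in\eps(\Sigma)$ iff $A\in\Phi$ and $B\notin\Phi$ for some such choice;
\item $-\in\eps(\Sigma)$ iff $A\notin\Phi$ and $B\in\Phi$ for some such choice.
\end{itemize}
\end{definition}

Thus $+$ says that learning can make a move available, and $-$ says that
learning can make a move unavailable. Assertion and ``I know whether'' have sign
$\{+\}$. Doubt and ``I do not know whether'' have sign $\{-\}$. The act ``I have
narrowed the three suspects down to exactly two'' has sign $\{+,-\}$.

\begin{definition}[Language $\Lang_\eps$]
Let $\eps\subseteq\{+,-\}$. We define the \emph{$i$-formulae} of $\Lang_\eps$
for all agents simultaneously. Suppose that $\theta$ is a positive combination
of factual formulae over $P$ and of $j$-formulae for agents $j\neq i$. Then
\begin{itemize}
\item $\K_i\neg\theta$ is an $i$-formula if $+\in\eps$;
\item $\Kh_i\theta$ is an $i$-formula if $-\in\eps$.
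\end{itemize}
We call $i$ the \emph{owner} and $\theta$ the \emph{body}. The language
$\Lang_\eps$ consists of the $i$-formulae for all $i\in I$.
\end{definition}

We abbreviate the nonempty signs as $+$, $-$ and $\pm$. Up to equivalence,
$\Lang_+$ contains $\K_ap$, $\K_a\neg\K_bp$ and $\K_a(\K_b(\K_ap\to q)\to r)$,
while $\Lang_-$ contains $\Kh_a\Kh_b\neg p$. The language $\Lang_\emptyset$ is
empty. We shall often use the fact that an $i$-formula has a constant truth
value on each $i$-cell. The next lemma is the familiar agent-alternating normal
form (cf.\ \cite{DHZ}).

\begin{lemma}\label{lem.nor}
Every formula $\K_i\phi$ or $\Kh_i\phi$ is equivalent to a positive combination
of $i$-formulae of $\Lang_\pm$.
\end{lemma}
\begin{proof}
The $i$-formulae of $\Lang_\pm$ are closed under negation up to equivalence, so
it suffices to treat $\Kh_i\phi$. By induction on modal depth, $\phi$ is
equivalent to a positive combination of factual formulae and members of
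$\Lang_\pm$. Write it as $\bigvee_n(\lambda_n\land\theta_n)$, where $\lambda_n$
is a conjunction of $i$-formulae and $\theta_n$ collects the other conjuncts.
Then $\Kh_i\phi$ is equivalent to $\bigvee_n(\lambda_n\land\Kh_i\theta_n)$.\qed
\end{proof}

\section{From Knowledge to Debates}\label{sec.k2d}

We first bound what a debate can depend on. The point is that a speaker learns
nothing from her own words. Her next move therefore depends on the earlier ones
only through formulae owned by others.

\begin{lemma}\label{lem.sou}
Fix a $\Sigma$-debate and let $\eps=\eps(\Sigma)$. For each stage $n$, agent $i$
and $i$-cell $x$ of the side model, there is a positive combination
$\alpha^n_{i,x}$ of $i$-formulae of $\Lang_\eps$ such that, for every $\M$,
\[(w,d)\in X_n\iff\M,w\vDash\bigwedge_{i\in I}\alpha^n_{i,[d]_i}.\]
\end{lemma}
\begin{proof}
Put $\alpha^0_{i,x}=\top$. Let $\mu_n$ have speaker $i$, act $(k,\Phi)$ and
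question $(\beta_1,\dots,\beta_k)$. Leave the formulae of the other agents
unchanged. For an $i$-cell $x$ of the side model, put
\begin{equation}\label{eq.the}
\theta_\ell=\bigvee_{e\in x}\Big(\beta_\ell[e]\land
\bigwedge_{j\neq i}\alpha^{n-1}_{j,[e]_j}\Big),
\end{equation}
where $\beta_\ell[e]$ is $\beta_\ell$ with each side proposition replaced by its
truth value at $e$.

Let $(w,d)\in X_{n-1}$ with $d\in x$. Then $\alpha^{n-1}_{i,x}$ holds at $w$,
hence throughout $[w]_i$. By the induction hypothesis, the set of answers that
$i$ considers possible at $(w,d)$ in the submodel on $X_{n-1}$ is
\[A=\{\ell\mid\M,w\vDash\Kh_i\theta_\ell\}.\]
This set is nonempty. For $B\in\Phi$ define
\[
\gamma_B^+=\bigwedge_{\ell\notin B}\K_i\neg\theta_\ell,\qquad
\gamma_B^-=\bigwedge_{\ell\in B}\Kh_i\theta_\ell.
\]
These formulae express $A\subseteq B$ and $A\supseteq B$, respectively. Set
\begin{equation}\label{eq.alp}
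\alpha^n_{i,x}=\alpha^{n-1}_{i,x}\land
\bigvee_{B\in\Phi}\ \bigwedge_{\sigma\in\eps}\gamma_B^\sigma.
\end{equation}
If $-\notin\eps$, then $\Phi$ is closed under nonempty subsets. If
$+\notin\eps$, then $\Phi$ is closed under supersets. In particular, if
$\eps=\emptyset$, then $\Phi$ is empty or contains every nonempty set. So for
each of the four signs, the disjunction in \eqref{eq.alp} holds at $w$ iff
$A\in\Phi$.\qed
\end{proof}

\section{From Debates to Knowledge}\label{sec.d2k}

For the converse we must make factual remarks carry higher-order information.
Suppose that Bob says ``if my coin shows heads, then $p$''. When the coin shows
tails, he may say this whatever he knows. Afterwards heads remains possible
exactly at the worlds where $\K_bp$ held, so Alice can refer to Bob's knowledge
by referring to his coin. We iterate this device. It resembles Tseitin's naming
of subformulae by new variables \cite{Tseitin}, except that each name has to be
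introduced by an honest factual remark.

A \emph{construction sequence} is a list $\eta_1,\dots,\eta_r$ in $\Lang_\pm$
such that each body $\theta_n$ is a positive combination of factual formulae and
earlier members whose owners differ from that of $\eta_n$. Every formula of
$\Lang_\eps$ ends such a list within $\Lang_\eps$.

Given such a list, we use dice whose faces are sets of indices. Each face in
$D_i$ is a set of indices of formulae owned by $i$, and $\emptyset\in D_i$. Let
$c_n$ be a factual side formula saying that the face of the owner of $\eta_n$
contains $n$. Let $\theta_n^*$ be the factual formula obtained by replacing each
$\eta_m$ in the positive combination $\theta_n$ by $c_m$.

An outcome $d$ is \emph{sound} at $w$ if $\eta_m$ holds at $w$ for every
$m\in\bigcup_id_i$. The dice are \emph{adequate} if, whenever some $\theta_n$
holds at a world $w$ of any model, $(w,d)\vDash\theta_n^*$ for some $d$ that is
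sound at $w$. Adequate dice always exist: allow all sets of indices as faces,
and let $d$ list the formulae true at $w$.

\begin{lemma}\label{lem.pro}
Given a construction sequence $\eta_1,\dots,\eta_r$ and adequate dice, there is
a debate of $r$ moves over these dice that is honest at $(\M,s)$ iff
$\M,s\vDash\eta_r$. Its $n$-th move is an assertion if $\eta_n$ has the form
$\K_i\neg\theta_n$, and a doubt if $\eta_n$ has the form $\Kh_i\theta_n$.
\end{lemma}
\begin{proof}
Let every face of $d^0$ be $\emptyset$. For $n<r$, the owner of $\eta_n$
\[\text{asserts }c_n\to\neg\theta_n^*\qquad\text{or}\qquad
\text{doubts }c_n\land\neg\theta_n^*,\]
according to the form of $\eta_n$. In the last move, the owner of $\eta_r$
asserts or doubts $\neg\theta_r^*$. We prove by induction that, for $n<r$,
\begin{equation}\label{eq.inv}
X_n=\Big\{(w,d)\ \Big|\ \M,w\vDash\eta_m\text{ for all }m\leq n
\text{ with }m\in\bigcup\nolimits_jd_j\Big\}.
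\end{equation}
This is clear for $n=0$. Let $1\leq n\leq r$, assume it for $n-1$, and let $i$
own $\eta_n$. We claim that for $(w,d)\in X_{n-1}$,
\begin{equation}\label{eq.key}
\Kh_i\theta_n^*\text{ holds at }(w,d)\text{ in the submodel on }X_{n-1}
\iff\M,w\vDash\Kh_i\theta_n.
\end{equation}
From left to right, let $(w',d')\in X_{n-1}$ be a witness. For $m<n$, if $c_m$
holds at $d'$, then $\eta_m$ holds at $w'$. Since $\theta_n$ is a positive
combination, it holds at $w'\in[w]_i$.

From right to left, let $\theta_n$ hold at $w'\in[w]_i$. By adequacy, choose $e$
sound at $w'$ with $(w',e)\vDash\theta_n^*$. Obtain $d'$ from $e$ by changing its
$i$-th face to $d_i$. The formula $\theta_n^*$ does not depend on that face, so
$(w',d')\vDash\theta_n^*$. For $m<n$ in $d_i$, the $i$-formula $\eta_m$ holds at
$w$, hence at $w'$. Therefore $(w',d')\in X_{n-1}$, and it lies in the $i$-cell
of $(w,d)$. This proves \eqref{eq.key}.

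Suppose $n<r$. If $n\notin d_i$, then $i$ knows $\neg c_n$, so her move is
available in both cases. If $n\in d_i$, then $i$ knows $c_n$, so by
\eqref{eq.key} her move is available iff $\eta_n$ holds at $w$. This proves
\eqref{eq.inv}.

In particular $(s,d^0)\in X_{r-1}$ for every $(\M,s)$. By \eqref{eq.key}, the
last move is available there iff $\eta_r$ holds at $s$.\qed
\end{proof}

\begin{remark}
The proof shows that $\eta_r$ holds at $w$ for every $(w,d)\in X_r$. An audience
that hears the whole debate can therefore infer $\eta_r$ without seeing any die.
\end{remark}

It remains to imitate assertions and doubts in an arbitrary repertoire.

\begin{lemma}\label{lem.com}
For every $\eta\in\Lang_{\eps(\Sigma)}$ there is a $\Sigma$-debate over dice that
is honest at $(\M,s)$ iff $\M,s\vDash\eta$.
\end{lemma}
\begin{proof}
Start from the debate of Lemma~\ref{lem.pro}. It contains assertions only if
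$+\in\eps(\Sigma)$, and doubts only if $-\in\eps(\Sigma)$. Consider a move in
which $i$ asserts or doubts $\beta$. Choose $(k,\Phi)\in\Sigma$ and $A\subset B$
witnessing the corresponding sign. Give some agent $j\neq i$ an extra
independent die with faces $A\times B$, used for this move only. Replace the move
by the act $(k,\Phi)$ on the following question: its answer is the first
component of the extra face if $\beta$ holds, and the second component
otherwise.

Inductively, survival up to this move does not depend on any extra die. So $i$
considers every face of the new die possible, independently of $\beta$. Her set
of possible answers is then $A$ if she knows $\beta$. Otherwise it is $B$,
because $A\subset B$. Hence the new move is available exactly where the old one
was, and survival is still independent of the extra dice. Finally, merge the
dice of each agent into one.\qed
\end{proof}

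\section{A Practical Example: The City Budget}\label{sec.exa}

Alice ($a$) and Bob ($b$) discuss the city's finances, and $p$ says that there
is a deficit. Take worlds $s_1,\dots,s_4$, with $p$ true exactly at $s_1$ and
$s_2$ and all other propositions false. Consider two models with the following
cells.
\[
\begin{array}{c|c|c}
 & \text{Alice} & \text{Bob}\\\hline
\M_1\ &\ \{s_1,s_2\},\{s_3\},\{s_4\}\ &\ \{s_1\},\{s_2,s_3\},\{s_4\}\\
\M_2\ &\ \{s_1,s_2\},\{s_3\},\{s_4\}\ &\ \{s_1,s_4\},\{s_2,s_3\}
\end{array}
\]
Any further agents receive Alice's cells.

\begin{example}\label{exa.one}
At $s_2$, each agent has the same cell in both models. So the two generated
argument models of \cite{WF} are identical. Yet $\K_a\neg\K_bp$ holds at
$(\M_2,s_2)$ and fails at $(\M_1,s_2)$.

Let $q$ say that Bob has booked a press conference. Only Bob knows whether he
has, and in fact he has not.

`If I have booked a press conference, then there is a deficit,' says Bob.

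`You have not booked one,' says Alice.

Bob's assertion is honest in both situations. In $\M_2$ it removes every
$q$-world, so Alice's reply is honest. In $\M_1$ the $q$-world over $s_1$
survives, so her reply is not.

Formulae of $\Lang_-$ do not separate the two situations. Consider the map that
sends $s_1$ to $s_2$, sends $s_4$ to $s_3$, and fixes $s_2,s_3$. Read from
either model to the other, it preserves valuations and all relations, and hence
preserves these formulae.
\end{example}

\begin{example}\label{exa.two}
At $(\M_1,s_1)$ both agents know $p$, but Alice is unsure whether Bob does.
Compare this with a model having a single world $z$, where
$\val(z)=\val(s_1)$. There $p$ is common knowledge. Let Bob doubt $q\land p$, and
then let Alice assert $\neg q$. This debate is honest at $z$. It is not honest
at $(\M_1,s_1)$, because the $q$-world over $s_2$ survives. We shall see after
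Lemma~\ref{lem.sim} that no debate of assertions separates these two situations.
\end{example}

\section{Knowledge vs.\ Debates: The Duality}\label{sec.dua}

We begin with a structural description of $\Lang_+$. For $i$-cells $C$ and $D$,
write $C\leq_iD$ if every $i$-formula of $\Lang_+$ true on $C$ is true on $D$.
Cells of different models are compared inside their disjoint union.

\begin{definition}[Reversing Simulation]
A reversing simulation is a family $(Z_i)_{i\in I}$, where $Z_i$ is a relation on
$i$-cells, with the following property. If $(C,D)\in Z_i$ and $t\in D$, then
there is $s\in C$ such that $\val(s)=\val(t)$ and $([t]_j,[s]_j)\in Z_j$ for all
$j\neq i$.
\end{definition}

Informally, a debater is stronger when she excludes more facts and knows her
opponents to be weaker.

\begin{lemma}\label{lem.sim}
Every reversing simulation satisfies $Z_i\subseteq{\leq_i}$ for all $i$. On the
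canonical model, $(\leq_i)_{i\in I}$ is itself a reversing simulation.
\end{lemma}
\begin{proof}
For the first claim, use induction on formulae. Let $(C,D)\in Z_i$, and let
$\K_i\neg\theta$ fail on $D$. Choose $t\in D$ satisfying $\theta$ and a matching
$s\in C$. The factual constituents of $\theta$ have the same values at $s$ and
$t$. By induction, each constituent $j$-formula true at $t$ is true at $s$. So
$\theta$ holds at $s$, and $\K_i\neg\theta$ fails on $C$.

For the second claim, let $C\leq_iD$ and $t\in D$. Let $\Gamma$ consist of the
factual formulae true at $t$ and the $j$-formulae of $\Lang_+$, for $j\neq i$,
true at $t$. If $\theta$ is a finite conjunction from $\Gamma$, then
$\K_i\neg\theta$ fails on $D$, hence on $C$. Thus
$\Gamma\cup\{\psi\mid\K_i\psi\text{ holds on }C\}$ is consistent. Any maximal
consistent extension is a world $s\in C$ as required.\qed
\end{proof}

In Example~\ref{exa.two}, let $Z_i$ relate $\{z\}$ and $\{s_1,s_2\}$ in both
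directions for each $i\neq b$. Let $Z_b$ consist of $(\{z\},\{s_1\})$,
$(\{s_1\},\{z\})$ and $(\{s_2,s_3\},\{z\})$. This is a reversing simulation: the
world $z$ is matched by $s_2$ for the last pair and by $s_1$ otherwise, while
$s_1$ and $s_2$ are matched by $z$. So $z$ and $(\M_1,s_1)$ agree on $\Lang_+$.

We can now state the main result.

\begin{theorem}[Duality Theorem]\label{the.dua}
For every repertoire $\Sigma$ and all pointed epistemic Kripke models $(\M,s)$
and $(\M',t)$, finite or infinite, the following are equivalent:
\begin{enumerate}
\item $s\sqsubseteq_\Sigma t$;
\item every $\Sigma$-debate over dice that is honest at $s$ is honest at $t$;
\item every formula of $\Lang_{\eps(\Sigma)}$ that is true at $s$ is true at $t$.
\end{enumerate}
There are exactly four relations $\equiv_\Sigma$, one for each sign. If
$\eps(\Sigma)=\{+,-\}$, then $s\equiv_\Sigma t$ iff $s$ and $t$ agree on
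$\K_i\phi$ for every agent $i$ and every epistemic formula $\phi$.
\end{theorem}
\begin{proof}
Clearly (1) implies (2). Lemma~\ref{lem.com} shows that (2) implies (3). By
Lemma~\ref{lem.sou}, the honesty of a $\Sigma$-debate is expressed by a positive
combination of formulae of $\Lang_{\eps(\Sigma)}$, so (3) implies (1).

Hence $\equiv_\Sigma$ depends only on the sign. The pair in
Example~\ref{exa.one} is separated exactly when the sign contains $+$. The pair
in Example~\ref{exa.two} is separated exactly when it contains $-$. So the four
relations differ. The last claim follows from Lemma~\ref{lem.nor}.\qed
\end{proof}

Next we determine which individual statements can be read off from debates.

\begin{definition}[Observability]
An epistemic formula is \emph{$\Sigma$-observable} if it has the same truth value
at $s$ and $t$ whenever $s\equiv_\Sigma t$. It is \emph{$\Sigma$-verifiable} if
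its truth at $s$ implies its truth at $t$ whenever $s\sqsubseteq_\Sigma t$.
\end{definition}

\begin{theorem}\label{the.def}
An epistemic formula is $\Sigma$-verifiable iff it is equivalent to a positive
combination of formulae of $\Lang_{\eps(\Sigma)}$. It is $\Sigma$-observable iff
it is equivalent to a Boolean combination of such formulae.
\end{theorem}
\begin{proof}
Let $\Gamma$ be the set of positive combinations in the first case, and of
Boolean combinations in the second. By Theorem~\ref{the.dua}, the property of
$\phi$ in question says that $\phi$ passes from $s$ to $t$ whenever all members
of $\Gamma$ do. Members of $\Gamma$ clearly have this property.

Conversely, let $\phi$ have it. For each $s$ satisfying $\phi$, the members of
$\Gamma$ true at $s$ jointly entail $\phi$. By compactness, a single
$\gamma_s\in\Gamma$ true at $s$ entails $\phi$. The formula $\phi$ is
unsatisfiable together with all the $\neg\gamma_s$. By compactness again, $\phi$
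is equivalent to a finite disjunction of formulae $\gamma_s$.\qed
\end{proof}

By Lemma~\ref{lem.com}, an observable formula is thus a truth function of the
honesty of finitely many fixed debates over dice. For a verifiable formula this
function can be taken monotone. The next theorem shows that $\K_a\K_bp$ escapes
assertions in every situation, and not only in Example~\ref{exa.two}.

\begin{theorem}[Blind Spot]\label{the.bli}
Let $\eps(\Sigma)=\{+\}$. For every $(\M,s)$ there is
$(\M',s')\equiv_\Sigma(\M,s)$ such that $\K_i\K_j\beta$ is false throughout
$\M'$, for all $i\neq j$ and every factual $\beta$ that is not a tautology.
\end{theorem}
\begin{proof}
After adding isolated worlds, we may assume that every valuation occurs in $\M$.
The worlds of $\M'$ are the pairs $(w,J)$ with $w\in S$ and $J\subseteq I$, and
$(w,J)$ has valuation $\val(w)$. Think of $J$ as the set of agents who have
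received no information. The $i$-cells are
\[O_i=\{(w,J)\mid i\in J\}\quad\text{and}\quad
C'=\{(w,J)\mid w\in C,\ i\notin J\},\]
where $C$ ranges over the $i$-cells of $\M$. Let $Z_i$ consist of all pairs
$(C,C')$, $(C',C)$ and $(O_i,C)$. This is a reversing simulation:
\begin{itemize}
\item For $(C,C')$, match $(w,J)$ by $w$. For $j\neq i$, the $j$-cell of $(w,J)$
is $[w]_j'$ or $O_j$, and both are $Z_j$-related to $[w]_j$.
\item For $(C',C)$, match $w$ by $(w,\emptyset)$. For $(O_i,C)$, match $w$ by
$(w,\{i\})$. In both cases the required pairs are $([w]_j,[w]_j')\in Z_j$.
\end{itemize}
By Lemma~\ref{lem.sim} and Theorem~\ref{the.dua}, the world $s'=(s,\emptyset)$
satisfies $s'\equiv_\Sigma s$. For $j\neq i$, the $i$-cell of any $(w,J)$ contains
$(w,J\cup\{j\})\in O_j$. Since $O_j$ contains every valuation, $\K_i\K_j\beta$
fails at $(w,J)$.\qed
\end{proof}

\section{Observable vs.\ Unobservable: A Decision Procedure}\label{sec.dec}

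In this section $\eps(\Sigma)=\{+\}$, and we omit $\Sigma$. The compactness
argument above gives no bound on the equivalent formula, so it does not decide
observability. We shall instead compute which behaviours of a formula can occur
along a chain $s_1\sqsubseteq\dots\sqsubseteq s_m$.

The difficulty is that matching a world in a weaker cell of one agent calls for
stronger cells of all the others. These cells call for further matches, so the
chains of cells keep growing. We record them as words and use Higman's lemma, in
the manner of the analysis of lossy channel systems \cite{AJ}. The lemma says
that words over a finite alphabet are well-quasi-ordered by the scattered
subword relation \cite{Higman}. Finite products of well-quasi-orders are again
well-quasi-orders. In any such order, a decreasing sequence of downward closed
sets is eventually constant.

Fix a formula $\phi$, and let $P_0$ be the set of its propositions. An
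\emph{$i$-type} is a set of subformulae of $\phi$ of the form $\K_i\psi$. Let
$T_i$ be the finite set of $i$-types. A \emph{profile} is a tuple
$(v,(\tau_i)_{i\in I})$ with $v\subseteq P_0$ and $\tau_i\in T_i$. It gives each
subformula of $\phi$ a truth value: $p$ is true iff $p\in v$, the formula
$\K_i\psi$ is true iff it lies in $\tau_i$, and the connectives are evaluated as
usual. A profile is \emph{coherent} if it makes $\psi$ true whenever it makes
$\K_i\psi$ true. Every cell of a model has a type, and every world has a coherent
profile.

\begin{definition}[Configuration]
A configuration is a tuple $\kappa=(v,(x_i)_{i\in I})$, where $v\subseteq P_0$ and
$x_i$ is a nonempty word over $T_i$. Its \emph{top} is the profile formed by $v$
and the last letters of the words. We write $\kappa'\trianglelefteq\kappa$ if
$\kappa'$ results from $\kappa$ by deleting some letters that are not last in
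their words.
\end{definition}

Let $Y_0$ be the set of configurations with coherent top. Let $Y_{n+1}$ consist of
those $(v,(x_j)_j)\in Y_n$ that satisfy the following for every agent $i$.
\begin{description}
\item[(W)] For each subformula $\K_i\psi$ of $\phi$ outside the last letter of
$x_i$, some $(v',(y_j)_j)\in Y_n$ has a top falsifying $\psi$, has $y_i=x_i$, and
has one-letter words $y_j$ for all $j\neq i$.
\item[(M)] For each nonempty proper prefix $y$ of $x_i$, some
$(v,(y_j)_j)\in Y_n$ has $y_i=y$ and has $y_j\in x_jT_j$ for all $j\neq i$.
\end{description}
Condition (W) supplies witnesses for ignorance, and (M) supplies matches for a
reversing simulation. Put $Y=\bigcap_nY_n$. A \emph{box} is a set
$\{v\}\times\prod_iR_i$, where each $R_i\subseteq T_i^+$ is a regular language.

\begin{lemma}\label{lem.fix}
For some $n$ we have $Y=Y_n=Y_{n+1}$. Moreover, $Y$ can be computed from $\phi$ as
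a finite union of boxes.
\end{lemma}
\begin{proof}
We first show that each $Y_n$ is downward closed under $\trianglelefteq$. This is
clear for $Y_0$. Assume it for $Y_n$. Let $\kappa=(v,(x_j)_j)\in Y_{n+1}$ and
$\kappa'=(v,(x'_j)_j)\trianglelefteq\kappa$, so that $\kappa'\in Y_n$.

For (W), replace $x_i$ by $x_i'$ in the witness for $\kappa$. For (M), let $y'$ be
a nonempty proper prefix of $x_i'$. Its last letter comes from a position of
$x_i$ other than the last. Let $y$ be the prefix of $x_i$ ending at that
position. The witness for $\kappa$ and $y$ has words $y$ and $x_j\tau_j$ for
$j\neq i$. Deleting letters that are not last turns these into $y'$ and
$x_j'\tau_j$, which gives a witness for $\kappa'$ in $Y_n$. So
$\kappa'\in Y_{n+1}$. By Higman's lemma $\trianglelefteq$ is a well-quasi-order,
and hence the sequence $(Y_n)$ stabilizes.

Finite unions of boxes are effectively closed under Boolean operations, and their
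emptiness is decidable. The set $Y_0$ is such a union. Suppose that $Y_n$ is one.

For fixed $\K_i\psi$, the words $x_i$ having a witness as in (W) form a regular
language. It is the union of the sets $R_i\cap T_i^*\tau_i$, taken over the boxes
$\{v'\}\times\prod_jR_j$ of $Y_n$ and the profiles $(v',(\tau_j)_j)$ that falsify
$\psi$ and have $\tau_j\in R_j$ for all $j\neq i$.

For (M), let $H_i$ be the set of configurations that can be turned into a member
of $Y_n$ by appending one letter to every word except the $i$-th. Taking right
quotients presents $H_i$ as a finite union of boxes. The configurations violating
(M) for $i$ are obtained from the complement of $H_i$ by replacing $R_i$ with
$R_iT_i^+$ in each box.

So $Y_{n+1}$ is a computable finite union of boxes. We iterate until
$Y_{n+1}=Y_n$.\qed
\end{proof}

\begin{lemma}\label{lem.cha}
Let $\pi_\ell=(v_\ell,(\tau_{\ell,i})_i)$ be profiles for $1\leq\ell\leq m$. There
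is a chain $s_1\sqsubseteq\dots\sqsubseteq s_m$ of pointed models with these
profiles iff
\[\kappa_\ell=\big(v_\ell,(\tau_{1,i}\cdots\tau_{\ell,i})_{i\in I}\big)\in Y
\quad\text{for all }1\leq\ell\leq m.\]
\end{lemma}
\begin{proof}
Say that $(v,(x_i)_i)$ is \emph{realized} at a world $u$ of the canonical model if
$v=\val(u)\cap P_0$ and each $x_i$ lists the types of a $\leq_i$-chain of cells
ending in $[u]_i$. We show by induction that realized configurations lie in every
$Y_n$. Their tops are coherent. For (W), choose a world of $[u]_i$ falsifying
$\psi$, keep the chain for $i$, and use one-cell chains for the others.

For (M), the prefix $y$ ends at a cell $C\leq_i[u]_i$. By Lemma~\ref{lem.sim}, some
$u'\in C$ has the valuation of $u$ and satisfies $[u]_j\leq_j[u']_j$ for all
$j\neq i$. Cut the chain for $i$ at $C$, and extend each other chain by $[u']_j$.
This realizes a witness at $u'$.

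Given a chain $s_1\sqsubseteq\dots\sqsubseteq s_m$, replace each $s_\ell$ by its
theory in the canonical model. By Theorem~\ref{the.dua}, each $\kappa_\ell$ is
realized, so it lies in $Y$.

Conversely, suppose that all $\kappa_\ell$ lie in $Y$. We build a model from
\emph{nodes}. An $i$-node carries a word in $T_i^+$. If this word has length at
least two, the node also has a \emph{predecessor}, an $i$-node carrying the word
without its last letter. A world consists of a subset of $P_0$ and one node for
each agent. It thus determines a configuration, which will always lie in $Y$.

Begin with worlds $s_1,\dots,s_m$ having configurations
$\kappa_1,\dots,\kappa_m$, where the nodes of $s_\ell$ are the predecessors of
those of $s_{\ell+1}$. In $\omega$ rounds, do the following once for every world
$u$ created and every agent $i$.
\begin{itemize}
\item For each instance of (W), add a world with a witnessing configuration. It
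shares the $i$-node of $u$, and its other nodes are new.
\item If the $i$-node of $u$ has a predecessor, apply (M) to the word of that
predecessor, and add a world with a witnessing configuration. Its $i$-node is that
predecessor. For $j\neq i$, its $j$-node is new and has the $j$-node of $u$ as
predecessor.
\end{itemize}
The witnesses exist in $Y$ by Lemma~\ref{lem.fix}. Let two worlds be
$E(i)$-related iff they have the same $i$-node, and let propositions outside $P_0$
be false. Then the $i$-cells correspond to the $i$-nodes.

By induction, a subformula of $\phi$ holds at a world iff it is true in the top of
that world's configuration. For $\K_i\psi$, one direction uses coherence at all
worlds with the same $i$-node, and the other uses the first step of the
construction. So $s_\ell$ has profile $\pi_\ell$. By the second step, the pairs
(predecessor, node) form a reversing simulation. Lemma~\ref{lem.sim} and
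Theorem~\ref{the.dua} now give $s_\ell\sqsubseteq s_{\ell+1}$.\qed
\end{proof}

For observability we use the criterion of unbounded alternation along chains,
which is familiar from the theory of regular languages \cite{PZ}.

\begin{theorem}[Decidability]\label{the.dec}
For repertoires of sign $\{+\}$ and any finite set of at least two agents, it is
decidable whether an epistemic formula is verifiable, and whether it is
observable. If it is, one can compute finitely many debates of assertions over
dice, together with a truth function that yields the value of the formula from
their honesty.
\end{theorem}
\begin{proof}
The formula $\phi$ fails to be verifiable iff some chain $s_1\sqsubseteq s_2$ has a
first profile making $\phi$ true and a second making it false. There are finitely
many profiles, so Lemmata~\ref{lem.fix} and~\ref{lem.cha} decide this.

We claim that $\phi$ fails to be observable iff there are profiles $\pi,\pi'$
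that disagree on $\phi$ and such that, for every $m\geq1$, some chain has the
profile sequence $(\pi\pi')^m$. If $s\equiv t$ disagree on $\phi$, use the chains
$s,t,s,t,\dots$. If $\phi$ is observable, then by Theorem~\ref{the.def} it is a
Boolean combination of $r$ formulae of $\Lang_+$, for some $r$. Each of these
changes its value at most once along a chain, so $\phi$ changes its value at most
$r$ times. This proves the claim.

Write $\pi=(v,(\tau_i)_i)$ and $\pi'=(v',(\tau_i')_i)$. By Lemma~\ref{lem.cha}, the
condition on chains says that, for all $m\geq0$,
\[\big(v,((\tau_i\tau_i')^m\tau_i)_i\big)\in Y\quad\text{and}\quad
\big(v',((\tau_i\tau_i')^{m+1})_i\big)\in Y.\]
Since $Y$ is a computable finite union of boxes, the set of $m$ satisfying both
conditions is a computable ultimately periodic set. So we can decide whether it
contains every $m$.

After a positive answer, enumerate the positive or Boolean combinations of
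$\Lang_+$-formulae over $P_0$, and test each for equivalence with $\phi$. The
search ends by Theorem~\ref{the.def}, since other propositions can be replaced by
$\bot$. Then apply Lemma~\ref{lem.pro}.\qed
\end{proof}

\section{The Cost of Side Facts}\label{sec.bit}

Could longer debates or more ingenious speech acts replace the dice? They cannot.
Say that two pointed models \emph{differ in knowledge} if they disagree on some
formula $\K_i\phi$. A debate \emph{separates} them if it is honest at exactly one
of them. Its number of \emph{side bits} is the binary logarithm of the number of
worlds of its side model.

The upper bound extracts distinguishing formulae from partition refinement, a
standard method \cite{Cleaveland}.

\begin{lemma}\label{lem.upp}
Let two pointed models with $N$ worlds in total differ in knowledge. Then they are
separated by a debate of at most $2|I|N$ assertions and doubts, over dice with at
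most $|I|N$ faces each.
\end{lemma}
\begin{proof}
Work in the disjoint union, and build a construction sequence from the empty list.
For an agent $i$ and a world $w$, let $\theta_{i,w}$ be the conjunction of
\begin{itemize}
\item a factual formula true at exactly those worlds of the union that have
valuation $\val(w)$, and
\item all listed formulae that are true at $w$ and not owned by $i$.
\end{itemize}
If some $\Kh_i\theta_{i,w}$ separates two $i$-cells that agree on all listed
$i$-formulae, append $\Kh_i\theta_{i,w}$ and $\K_i\neg\theta_{i,w}$, and repeat.
There are at most $|I|(N-1)$ rounds.

At the end, suppose that $i$-cells $C,D$ agree on the listed $i$-formulae, and let
$w\in C$. Then some $w'\in D$ satisfies $\theta_{i,w}$. The list is closed under
negation up to equivalence, so $w$ and $w'$ agree on their valuations and on all
listed formulae. Agreement in this sense is therefore a bisimulation, and $C,D$
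agree on every $\K_i\phi$. Hence some listed formula separates the two given
worlds. Cut the list at that formula.

Let $D_j$ consist of $\emptyset$ and, for each body in the list, the set of indices
of its conjuncts owned by $j$. Every body is a conjunction, so these dice are
adequate. Each has at most $|I|(N-1)+1$ faces. Apply Lemma~\ref{lem.pro}.\qed
\end{proof}

\begin{lemma}\label{lem.low}
For every $m\geq2$ there is a model with $O(m^2)$ worlds that has two worlds $s,t$
with the following properties. They differ in knowledge, but no debate in any
repertoire separates them if its side model has fewer than $m$ worlds.
\end{lemma}
\begin{proof}
Fix two agents $a,b$ and $p\in P$. The worlds are the edges of a bipartite graph.
Each vertex is an $a$-vertex or a $b$-vertex, and its incident edges form a cell of
that agent. Any other agent has a single cell.

Take $a$-vertices $C,C',U_1,\dots,U_m$ and $b$-vertices $V_0,\dots,V_m$. Join $C$ to
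every $V_k$, join $C'$ to every $V_k$ with $k\geq1$, and join $V_k$ to $U_l$
whenever $k\neq l$. Attach to each $U_l$ a \emph{tail}, a path of $l$ new edges. Let
$p$ hold exactly on the tails, and let all other propositions be false. Let $s$ be
the edge $CV_1$ and $t$ the edge $C'V_1$.

The \emph{height} of a world is the least number of $a$- or $b$-steps from it to a
world falsifying $p$. The $l$-th tail has heights $1,\dots,l$, and each height is
defined by a formula. Let $\chi_l$ say that $p$ holds and that $l$ is the greatest
height reachable through $p$-worlds in at most $m$ such steps. Then $\chi_l$ holds
exactly on the $l$-th tail. Among the $V_k$, only $V_0$ is adjacent to all the
$U_l$. So
\[\Kh_a\bigwedge_{l=1}^m\Kh_b\Kh_a\chi_l\]
holds at $s$ and fails at $t$.

Now fix a debate whose side model has fewer than $m$ worlds, and take the formulae
of Lemma~\ref{lem.sou}. For each $a$-cell $x$ of the side model, let $L^n_x$ be the
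set of $l$ such that $\alpha^n_{a,x}$ holds on $U_l$. By \eqref{eq.alp}, these sets
decrease with $n$, starting from $\{1,\dots,m\}$. Choose $l_x$ in the last nonempty
one, so that $l_x$ lies in every nonempty $L^n_x$. There are fewer than $m$ cells
$x$, so some $k\in\{1,\dots,m\}$ differs from every $l_x$.

We show by induction on $n$ that $C,C'$ agree on every $\alpha^n_{a,x}$, and that
$V_0,V_k$ agree on every $\alpha^n_{b,y}$. All worlds in these four cells have the
same valuation, and the formulae of any further agents are constant on the model.
By \eqref{eq.the} and \eqref{eq.alp}, it therefore suffices to check two facts.
\begin{itemize}
\item $C$ has a neighbour satisfying $\alpha^{n-1}_{b,y}$ iff $C'$ has one. Their
neighbourhoods differ only in $V_0$, which by induction agrees with their common
neighbour $V_k$.
\item $V_0$ has a neighbour satisfying $\alpha^{n-1}_{a,x}$ iff $V_k$ has one. Their
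neighbourhoods differ only in $C'$ and $U_k$. By induction, $C'$ agrees with their
common neighbour $C$. If $U_k$ satisfies the formula, then so does their common
neighbour $U_{l_x}$.
\end{itemize}
The $a$-cells of $s$ and $t$ are $C$ and $C'$, and their other cells coincide. By
Lemma~\ref{lem.sou}, the debate is honest at both or at neither.\qed
\end{proof}

\begin{theorem}\label{the.bit}
Fix $I$. Any two pointed models with at most $N$ worlds that differ in knowledge
are separated by $O(N)$ assertions and doubts using $O(\log N)$ side bits. In the
worst case $\frac12\log_2N-O(1)$ side bits are necessary, whatever the repertoire,
the side model and the length of the debate.
\end{theorem}
\begin{proof}
Lemma~\ref{lem.upp} gives a side model with at most $(2|I|N)^{|I|}$ worlds. For the
lower bound, apply Lemma~\ref{lem.low} with $m$ of order $\sqrt N$.\qed
\end{proof}

\section{Concluding Remarks}\label{sec.con}

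Wang and Fujieda proposed that knowledge is mirrored by the power to argue. For
honest public debate with independent side facts, we have found the exact extent
of this correspondence. It covers knowledge of every finite order precisely when
the repertoire can express both knowledge and ignorance. Speakers who only assert
can display what they know about each other's ignorance, to any depth. They cannot
display that they know somebody else to know a contingent fact.

These results concern the debates that are possible in a situation, and a single
overheard debate will in general reveal less. They also assume \Sfive\ knowledge
and commonly known honesty. Three questions remain open. The first is the
complexity of observability, since our termination argument gives no useful bound.
The second is whether observability is also decidable for repertoires of sign
$\{-\}$. The third is what becomes of the four classes when agents may hold false
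beliefs.

\end{document}
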